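# Convergence of catalytic prior distributions by pointwise concentration

Claude

*Autonomous unpublished manuscript*

**A catalytic prior is a down-weighted likelihood of $M$ synthetic observations, and it is therefore random. Huang, Stein, Rubin, and Kou bounded its distance from its population limit, in total variation for generalized linear models and in Kullback–Leibler divergence for linear regression. We give a short, elementary proof of both bounds. It estimates the error in the log likelihood at one parameter value at a time and integrates the estimate with Jensen's inequality. The bounds also improve. With $p$ coefficients and prior weight $\tau$, the total variation distance is $O((p+\tau)/\sqrt M)$, and the divergence in linear regression is $O(p^2\log p/M)$.**

catalytic priors | synthetic data | total variation | Jensen's inequality

A prior built from simulated data should depend little on the particular simulation. For the catalytic priors of Huang, Stein, Rubin, and Kou (1), this is guaranteed by their Theorem 4, the principal theoretical result of that paper. Its proof draws on a Littlewood–Offord small-ball estimate, an operator-norm bound for random matrices, symmetrization and contraction for Rademacher processes, concentration for suprema of empirical processes, and the matrix Bernstein inequality. Here we prove a sharper form of the theorem from Hoeffding's lemma, convexity, and union bounds.

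The simplification comes from treating total variation as an integral. Ref. 1 controls the error in the log likelihood at the worst point of a large ball. An integral against a nonrandom measure commutes with expectation, so control at each fixed point is enough. Uniformity is needed only to keep the tails of the random prior light, and a crude bound does that. The same crude bound settles linear regression.

Logistic regression with fixed $\tau$ shows the gain. The rate in ref. 1 (Remark 5.28) is $\{(p^3\log^2p+p\log^2M)/M\}^{1/2}$, whereas the argument below gives $p/\sqrt M$.

> **Significance**
>
> Users of a catalytic prior must decide how many synthetic observations to generate. We derive the guarantee behind that decision from three short lemmas, and we show that fewer observations suffice than the original bound requires.

## Related Arguments

We keep three ideas from ref. 1: an exponential-family inequality due to Diaconis and Ylvisaker (2), the lower bound on the covariates called norm recoverability, and the division of the parameter space into a bulk and a tail. Whatever we need of them is proved below. Li and Huang (3, 4) have since studied the stability of the associated point estimators and extended norm recoverability to other covariate distributions. We know of no other proof of the convergence bounds for the priors themselves.

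The closest arguments come from Bayesian inverse problems. Refs. 5–8 bound distances between posteriors by integrated errors in the likelihood or its logarithm. For random errors they obtain bounds in mean, with constants involving negative powers of a normalizing constant. Our Lemma 3 is a high-probability variant in which only the logarithm of that constant appears. Its exchange of an exponential moment with a data-independent integral is the basic device of PAC-Bayesian analysis (9). The fourth-moment step in Lemma 1 is the classical proof of Khintchine's lower inequality, and Lemma 2 is a standard net argument (10).

## Formulation of the Problem

**Catalytic Priors for Generalized Linear Models.** The log likelihood of a response $y$ at the linear predictor $\eta$ is

$$\ell(y,\eta)=y\phi(\eta)-b(\phi(\eta)),\qquad b(\theta)=\log\int e^{y\theta}\,d\nu(y),$$

where $\phi$ is monotone and differentiable and $\ell$ is finite for all real $\eta$. Let $\mathcal Y$ be the interior of the convex hull of the support of $\nu$. The observed data are fixed, and the synthetic data $(Y_i,\boldsymbol X_i)_{i\le M}$ are independent copies of $(Y,\boldsymbol X)$. For $\beta\in\mathbb R^p$, put

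$$\ell_M(\beta)=\frac1M\sum_{i=1}^M\ell(Y_i,\boldsymbol X_i^\top\beta),\qquad \ell_\infty(\beta)=\mathbb E\,\ell_M(\beta).$$

The catalytic prior with weight $\tau>0$ is $\pi_M=e^{\tau\ell_M}/Z_{\tau,M}$, and the population prior is $\pi_\infty=e^{\tau\ell_\infty}/Z_{\tau,\infty}$. As in ref. 1, $d_{TV}(\pi,\pi')=\int|\pi-\pi'|$ and $KL(\pi,\pi')=\int\pi\log(\pi/\pi')$.

**Linear Regression.** As in Theorem 5.31 of ref. 1, the noise is Gaussian with known variance $\sigma^2$, and each synthetic response is replaced by its mean $\boldsymbol X_i^\top\beta_0$. With $S=M^{-1}\sum_i\boldsymbol X_i\boldsymbol X_i^\top$,

$$\pi_M=N\big(\beta_0,\sigma^2(\tau S)^{-1}\big),\qquad \pi_\infty=N\big(\beta_0,\sigma^2(\tau\,\mathbb ES)^{-1}\big).\qquad\textbf{[1]}$$

**Regularity Conditions.** The conditions come from Theorem 5.27 of ref. 1.

- **C1.** $\boldsymbol X=(1,X_2,\dots,X_p)^\top$, where the $X_j$ are independent, have mean 0 and variance 1, and satisfy $|X_j|\le B$ for some $B\ge1$.
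- **C2.** $Y$ lies in a compact set $\mathcal Y^{com}\subset\mathcal Y$, and $c_\phi=\inf_{\eta\ne0}|\phi(\eta)/\eta|>0$.
- **C3.** $|\ell(y,\eta)-\ell(y,0)|\le L|\eta|$ for all $y\in\mathcal Y^{com}$ and all $\eta$.

Independent resampling of the observed covariates satisfies C1 after standardization, which is a linear change of $\beta$ and affects neither divergence. C3 is implied by the Lipschitz condition as it is used in ref. 1 (*SI Appendix*, section 2.C).

## Theoretical Properties

**Properness.** Under C2, there are constants $A$ and $\delta>0$, depending only on $\nu$ and $\mathcal Y^{com}$, such that with $a=\delta c_\phi$,

$$A-\ell(y,\eta)\ \ge\ \delta|\phi(\eta)|\ \ge\ a|\eta|\qquad(y\in\mathcal Y^{com},\ \eta\in\mathbb R).\qquad\textbf{[2]}$$

This inequality and the results below are proved in *SI Appendix*.

**Theorem 1.** *Under C1 and C2, $\pi_\infty$ is proper, and $\pi_M$ is proper whenever the $\boldsymbol X_i$ span $\mathbb R^p$.*

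**Convergence to the Population Prior.** Put $c=a/(16B^2)$ and

$$H=\log\Big(Z_{\tau,\infty}^{-1}\int e^{\tau A-c\tau\|\beta\|}\,d\beta\Big).$$

This quantity acts as a dimension, because under C1–C3,

$$p\ \le\ H\ \le\ p\log(L/c)+\tau\{A+b(0)\}.\qquad\textbf{[3]}$$

**Theorem 2.** *There is a constant $C_B$, depending only on $B$, for which the following statements hold for all $\tau>0$ and $\epsilon_0\in(0,1)$.*

1. *Assume C1–C3, and let $0<\epsilon_1\le2$. If*
$$M\ge C_B\Big(\frac{LH}{a\,\epsilon_1}\Big)^2\log\frac3{\epsilon_0},\qquad\textbf{[4]}$$
*then with probability at least $1-\epsilon_0$, $\pi_M$ is proper and $d_{TV}(\pi_\infty,\pi_M)\le\epsilon_1$.*

2. *In linear regression, assume C1. If $M\ge C_B\,p\log(p/\epsilon_0)$, then with probability at least $1-\epsilon_0$,*
$$KL(\pi_\infty,\pi_M)+KL(\pi_M,\pi_\infty)\le\frac{C_B\,p^2\log(p/\epsilon_0)}{M}.$$

Theorem 4 of ref. 1 follows. Its first part assumes $M\ge C_1\{1+\log^2(1/\epsilon_1)\}\epsilon_1^{-2}\log(1/\epsilon_0)$ for small $\epsilon_0,\epsilon_1$. For a suitable $C_1$, this implies Eq. **4** even without the factor in braces. Its second part assumes $M>\frac{16}9C_2^2\,p\log(p/\epsilon_0)$. With $C_2=\sqrt{C_B}$, our bound is then at most $\frac34C_2\{p^3\log(p/\epsilon_0)/M\}^{1/2}$, and ref. 1 asserts the same bound with 2 in place of $\frac34$.

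For resampled covariates, C3 is unnecessary. This covers, for example, probit and Poisson regression.

**Proposition.** *Assume C1 and C2, and let $\boldsymbol X$ have finite support. Then the conclusion of Theorem 2, part 1, holds for $M\ge C_1\epsilon_1^{-2}\log(3/\epsilon_0)$, where $C_1$ does not depend on $\epsilon_0$ or $\epsilon_1$.*

## Discussion

Convergence in total variation rests on two properties: both priors lie under one integrable envelope, and the log likelihood concentrates at each point. Lemma 3 assumes no smoothness or convexity, so it may serve for other working models. Our net argument needs $M$ of order $p\log p$, whereas the corresponding step in ref. 1 needs only order $p$. This costs nothing here, because both parts of the convergence theorem already require that many observations.

---

# SI Appendix

Section 1 contains the complete proofs. Section 2, on which they do not depend, compares our results with the detailed statements in the supplement of ref. 1.

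## 1. Proofs of the Theoretical Properties

Call $W$ *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda W}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Markov's inequality then gives $\mathbf P(\pm W>t)\le e^{-t^2/(2s^2)}$, and an average of $M$ independent copies of $W$ is $(s/\sqrt M)$-sub-Gaussian. Hoeffding's lemma (11) states that a centered variable confined to an interval of length $2s$ is $s$-sub-Gaussian.

### A. An Envelope for the Priors

*Proof of Eq.* **2**. Choose $\delta>0$ so that $y_+=\max\mathcal Y^{com}+\delta$ and $y_-=\min\mathcal Y^{com}-\delta$ lie in $\mathcal Y$. Both $[y_+,\infty)$ and $(-\infty,y_-]$ have positive $\nu$-measure, say at least $e^{-A}$. Restrict the integral defining $b(\theta)$ to the first half-line if $\theta\ge0$ and to the second otherwise. This gives $b(\theta)\ge y\theta+\delta|\theta|-A$ for $y\in\mathcal Y^{com}$. □

The next two lemmas assume C1. Put $m=1/(4B^2)$.

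**Lemma 1.** *Let $u$ be a unit vector. Then $\mathbb E|\boldsymbol X^\top u|\ge m$. If a random variable $\xi$ satisfies $|\xi|\le|\boldsymbol X^\top u|$, then $\xi-\mathbb E\xi$ is $2B$-sub-Gaussian.*

*Proof.* Let $W=\boldsymbol X^\top u$. By independence and Hoeffding's lemma,

$$\mathbb E\cosh(\lambda W)\le\cosh(\lambda u_1)\,e^{\lambda^2B^2(1-u_1^2)/2}\le e^{\lambda^2B^2/2}.$$

Taking $\lambda=2/B$ and using $x^4\le24\cosh x$ gives $\mathbb EW^4\le16B^4$. The first claim now follows from Hölder's inequality, $1=\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$.

For the second, let $\xi'$ be an independent copy of $\xi$. Jensen's inequality, the symmetry of $\xi-\xi'$, and the convexity of $\cosh$ give

$$\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le\mathbb E\cosh\{\lambda(\xi-\xi')\}\le\mathbb E\cosh(2\lambda\xi)\le\mathbb E\cosh(2\lambda W)\le e^{2\lambda^2B^2}.\qquad\square$$

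**Lemma 2.** *Let $N(\beta)=M^{-1}\sum_i|\boldsymbol X_i^\top\beta|$, and let $\mathcal E$ be the event that $N(\beta)\ge m\|\beta\|/2$ for all $\beta$. There is a constant $C_B'$, depending only on $B$, such that $\mathbf P(\mathcal E^c)\le\epsilon_0/3$ whenever $M\ge C_B'\,p\log(3p/\epsilon_0)$.*

*Proof.* Take a maximal $\gamma$-separated subset of the unit sphere, with $\gamma=m/(4B\sqrt p)$. By comparison of volumes, it has at most $(1+2/\gamma)^p$ points. Since $N$ is homogeneous and $B\sqrt p$-Lipschitz, $\mathcal E$ holds if $N\ge3m/4$ at each of these points. Lemma 1 with $\xi=|\boldsymbol X^\top u|$ and a union bound give

$$\mathbf P(\mathcal E^c)\le(1+32B^3\sqrt p)^p\,e^{-M/(2048B^6)}.\qquad\square$$

*Proof of Theorem* 1. By Eq. **2** and Lemma 1, $\ell_\infty(\beta)\le A-am\|\beta\|$ and $\ell_M(\beta)\le A-aN(\beta)$. When the $\boldsymbol X_i$ span $\mathbb R^p$, $N$ is a norm. □

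### B. From Pointwise Error to Total Variation

The following lemma replaces the uniform convergence theory in ref. 1.

**Lemma 3.** *Let $F$ and $r$ be real measurable functions on $\mathbb R^p$ with $F\ge2r$ and $r>0$ almost everywhere. Let $H\ge1$ satisfy $\int e^{-r}\le e^H\int e^{-F}<\infty$. Let $\hat F$ be a jointly measurable random function such that $G=(\hat F-F)/r$ is $s$-sub-Gaussian at almost every $\beta$. Write $\pi\propto e^{-F}$ and $\hat\pi\propto e^{-\hat F}$. Then, for $0<\epsilon\le2$,*

$$\mathbf P\big(\hat F\ge2r\text{ and }d_{TV}(\pi,\hat\pi)>\epsilon\big)\le2\exp\Big(-\frac{\epsilon^2}{72H^2s^2}\Big).$$

*Proof.* Put $Z=\int e^{-F}$ and $h=\epsilon/(6H)$. By Jensen's inequality and $F\ge2r$,

$$\int r\,d\pi\le\log\int e^r\,d\pi\le H.$$

Let $\rho$ be the probability measure proportional to $r\,d\pi$, and put $T=\int e^{|G|/h}\,d\rho$.

Suppose that $\hat F\ge2r$. Where $hr\le1$, convexity of the exponential gives

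$$|e^{-\hat F}-e^{-F}|\le e^{-F}(e^{r|G|}-1)\le hr\,e^{-F}(e^{|G|/h}-1).$$

Elsewhere, $|e^{-\hat F}-e^{-F}|\le e^{-2r}\le e^{-1/h}e^{-r}$. The normalizing constants differ by at most $\int|e^{-\hat F}-e^{-F}|$, so

$$d_{TV}(\pi,\hat\pi)\le\frac2Z\int|e^{-\hat F}-e^{-F}|\le2hH(T-1)+2e^{H-1/h}\le2hHT=\frac{\epsilon T}3.$$

Here $e^{H-1/h}\le hH$, because $xe^{-x}$ decreases on $[1,\infty)$ and $1/h\ge H\ge1$.

It remains to show that $\mathbf P(T>e)\le2e^{-q/2}$, where $q=h^2/s^2$. This is trivial for $q<1$. For $q\ge1$, apply Markov's inequality, Jensen's inequality, and Tonelli's theorem, noting that $\rho$ is not random:

$$\mathbf P(T>e)\le e^{-q}\,\mathbb ET^q\le e^{-q}\int\mathbb Ee^{q|G|/h}\,d\rho\le2e^{-q+q^2s^2/(2h^2)}=2e^{-q/2}.\qquad\square$$

### C. Convergence in Total Variation

*Proof of Eq.* **3** *and Theorem* 2, *part* 1. By C2, the continuous monotone function $\phi$ is unbounded in both directions and can vanish only at 0. Hence $\phi(0)=0$, and $\ell(y,0)=-b(0)$ for all $y$. Take

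$$F=\tau(A-\ell_\infty),\qquad\hat F=\tau(A-\ell_M),\qquad r(\beta)=c\tau\|\beta\|,$$

and note that $c=am/4$. By Eq. **2** and Lemma 1, $F\ge4r$, and $\hat F\ge2r$ on $\mathcal E$. By C3 and $\mathbb E|\boldsymbol X^\top\beta|\le\|\beta\|$,

$$F(\beta)\le\tau\{A+b(0)\}+\tau L\|\beta\|.$$

Now $e^H=\int e^{-r}/\int e^{-F}$, and $\int e^{-t\|\beta\|}d\beta$ is proportional to $t^{-p}$. The two bounds on $F$ therefore give Eq. **3**.

For $\beta\ne0$, C3 allows us to apply Lemma 1 to $\xi=\{\ell(Y,\boldsymbol X^\top\beta)+b(0)\}/(L\|\beta\|)$. It shows that $(\hat F-F)/r$ is $s$-sub-Gaussian with

$$s=\frac{2BL}{c\sqrt M}=\frac{32B^3L}{a\sqrt M}.$$

Under Eq. **4** with $C_B\ge72\cdot32^2B^6$, Lemma 3 yields $\mathbf P(\mathcal E\text{ and }d_{TV}(\pi_\infty,\pi_M)>\epsilon_1)\le2\epsilon_0/3$.

Finally, letting $\eta\to\infty$ in Eq. **2** and C3 shows that $L\ge a$. Since $H\ge p$, Eq. **4** implies

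$$M\ge\tfrac14C_B\,p^2\log(3/\epsilon_0)\ge\tfrac14C_B\,p\log(3p/\epsilon_0).$$

For $C_B\ge4C_B'$, Lemma 2 gives $\mathbf P(\mathcal E^c)\le\epsilon_0/3$. □

### D. Convergence for Linear Regression

*Proof of Theorem* 2, *part* 2. For $p=1$ the priors coincide, so let $p\ge2$ and $\Lambda=\log(p/\epsilon_0)$. Under C1, $\mathbb ES=I$. On $\mathcal E$, every unit vector $u$ has $u^\top Su\ge N(u)^2\ge m^2/4$. If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $S$, Eq. **1** then gives

$$KL(\pi_\infty,\pi_M)+KL(\pi_M,\pi_\infty)=\sum_j\frac{(\lambda_j-1)^2}{2\lambda_j}\le32B^4\sum_{j,k}(S-I)_{jk}^2 .$$

By Hoeffding's lemma, each entry of $S-I$ is $(B^2/\sqrt M)$-sub-Gaussian. All the squared entries are therefore at most $8B^4\Lambda/M$, except with probability at most $2p^2e^{-4\Lambda}\le\epsilon_0/2$. The right side is then at most $256B^8p^2\Lambda/M$. Since $\log(3p/\epsilon_0)\le3\Lambda$, Lemma 2 completes the proof for $C_B\ge\max(3C_B',256B^8)$. □

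### E. Resampled Covariates

*Proof of the Proposition.* Only the choice of $r$ changes. Let $\mathcal X$ be the support of $\boldsymbol X$, and let $w$ be the smallest probability of a point in it. Put

$$g(\eta)=\min_{y\in\mathcal Y^{com}}\{A-\ell(y,\eta)\},\qquad r(\beta)=\frac{\tau w}4\max_{x\in\mathcal X}g(x^\top\beta).$$

Since $g(\eta)\ge a|\eta|$ and $\mathcal X$ spans $\mathbb R^p$, we have $r>0$ off the origin and $\int e^{-r}<\infty$. With $F$ and $\hat F$ as before, $F\ge4r$. Also, $\hat F\ge2r$ if every $x\in\mathcal X$ has empirical frequency at least $w/2$, which fails with probability at most $|\mathcal X|e^{-Mw^2/2}$.

By Eq. **2** and the linearity of $\ell$ in $y$, we have $0\le A-\ell(y,\eta)\le\kappa g(\eta)$, where $\kappa=1+\operatorname{diam}(\mathcal Y^{com})/\delta$. Thus $\hat F/r$ is an average of independent variables in $[0,4\kappa/w]$. Apply Lemma 3 with $s=2\kappa/(w\sqrt M)$. □

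## 2. Comparison with the Detailed Statements of Ref. 1

### A. The Threshold in Theorem 5.27

In our notation, that theorem gives $d_{TV}\le5\epsilon$, with failure probability $\epsilon_0$ plus two further terms, when

$$M>\max\{24\tau LB\sqrt p\,K_+/\epsilon,\ 1\}^2\log(1/\epsilon_0).\qquad\textbf{[5]}$$

We have restored a factor $\tau$ that is missing from the printed threshold. It is lost in Eq. 5.42 of ref. 1, where an estimate for $\ell_M$ is applied to $\tau\ell_M$. The omission does not affect Theorem 4, in which $\tau$ is fixed.

The radius $K_+$ defined there satisfies

$$K_+\ge\frac8{\tau a\gamma_0}\Big\{\tau A-\log Z_{\tau,\infty}+p\log\frac{8\sqrt p}{\tau a\gamma_0}\Big\},$$

where $\gamma_0$ (their $\eta_0\rho_0$) is an unspecified constant depending only on $B$. From $\|\beta\|\ge\|\beta\|_1/\sqrt p$ we get $\int e^{-c\tau\|\beta\|}d\beta\le\{8\sqrt p/(\tau am)\}^p$. Hence $K_+\ge8H/(\tau a\gamma_0)$ whenever $\gamma_0\le m$.

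Take $\epsilon_0\le1/2$, as in their Remark 5.29, and choose $\gamma_0$ small in terms of $B$. The threshold in Eq. **5** is then at least $p$ times that in Eq. **4** with $\epsilon_1=\epsilon$. Theorem 2 thus retains the explicit dependence on $p$ and $Z_{\tau,\infty}$.

### B. The Constant in Theorem 5.31

That theorem uses the particular value $C_2=V/\sqrt p$, where $V$ bounds the norm of the standardized covariate vector. This value can be recovered if one allows a matrix inequality, as ref. 1 does.

Put $\psi(z)=1-z+z\log z$. The matrix Chernoff bound (ref. 12, Theorem 1.1) states that $pe^{-M\psi(z)/V^2}$ bounds $\mathbf P(\lambda_{\min}(S)\le z)$ for $0<z\le1$ and bounds $\mathbf P(\lambda_{\max}(S)\ge z)$ for $z\ge1$.

Let $p\ge2$ and $M>\frac{16}9V^2\Lambda$, so that $x=4V\sqrt{\Lambda/M}<3$. The integrals below decrease in $x$, and evaluating them at 3 gives

$$\psi(e^{-x})=x^2\int_0^1ve^{-xv}\,dv\ge\frac{x^2}{12},\qquad\psi(1+x)=x^2\int_0^1\frac{1-v}{1+xv}\,dv\ge\frac{x^2}4.$$

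All $\lambda_j$ therefore lie in $[e^{-x},1+x]$, except with probability at most

$$p(e^{-4\Lambda/3}+e^{-4\Lambda})\le(2^{-1/3}+2^{-3})\epsilon_0<\epsilon_0.$$

On that event, $KL(\pi_\infty,\pi_M)=\frac12\sum_j(\lambda_j-1-\log\lambda_j)\le px/2=2pV\sqrt{\Lambda/M}$, which is the stated bound.

### C. The Lipschitz Condition

Ref. 1 states its Lipschitz condition in terms of $\theta$ but applies it with $\theta=\boldsymbol X^\top\beta$ (Eq. 5.24 and Lemma 5.21), and in that form it implies C3. The distinction is immaterial when $\phi$ is Lipschitz, as for canonical links. By the Proposition, it is also immaterial for resampled covariates. For arbitrary links and covariates, a Lipschitz condition in $\theta=\phi(\eta)$ alone does not suffice, as the following example shows.

Take the Bernoulli family with $Y\equiv1/2$, so that $\ell=-\log\{2\cosh(\theta/2)\}$. Let $\tau=1$ and $p=2$, and let $X_2$ have density proportional to $(9-x^2)^3$ on $[-3,3]$. We construct an odd, increasing, differentiable $\phi$ with $c_\phi\ge1$, starting from the identity on $[-1,1]$.

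Suppose that $\phi$ is fixed on $[-k,k]$, and provisionally set $|\phi|=\infty$ elsewhere. Then $\pi_\infty$ is supported on $R=\{|\beta_1|+3|\beta_2|\le k\}$. The function $e^{\ell_M}$ is supported on $R_M=\{\max_i|\boldsymbol X_i^\top\beta|\le k\}$, where it lies between positive constants independent of $M$.

For a small $c'>0$ and all large $M$, with probability at least $3/4$ the sampled $X_2$ include values beyond each of $\pm1$ and none beyond $\pm(3-c'M^{-1/4})$. Then $R_M$ has area at most $2k^2$, while $R_M\setminus R$ has area at least $2k^2c'M^{-1/4}/9$. We can therefore fix $M=M_k\ge k$ so that $d_{TV}>2M_k^{-1/3}$ on this event.

Now consider the increasing continuations with $\phi(\eta)\ge n\eta$ for $\eta\ge k+1/n$. Their unnormalized densities lie between the provisional ones and integrable majorants that decrease to the provisional ones as $n\to\infty$. By dominated convergence, for some $n=n_k\ge2$ every such continuation has $d_{TV}>M_k^{-1/3}$ with probability at least $1/2$.

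Extend $\phi$ to $[-k-1,k+1]$ subject to this constraint and the earlier ones, and repeat. For the resulting link, the rate $M^{-1/2}\log M$ fails along the sequence $M_k$.
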